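\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,bbm}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ip}[2]{\langle #1 | #2 \rangle}
\newcommand{\matele}[3]{\langle #1 | #2 | #3 \rangle}
\newcommand{\tr}{{\rm Tr}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\stm}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\pf}{\par\smallskip\noindent{\em Proof.} }
\newcommand{\epf}{\hfill$\square$\par\medskip}

\begin{document}

\title{Classification of minimal strictly-complete measurements in bounded-rank quantum-state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A measurement is rank-$r$ strictly-complete if it distinguishes almost every rank-$r$ quantum state from all other states, of any rank. In dimension $d$ this takes at least $(2d-r)r+1$ outcomes, a number attained by measuring the first $r$ rows of the density matrix. We find all the measurements that attain it, for every $d$ and $r$. Up to an invertible linear transformation of the Hilbert space and linear processing of the data, there are at most two. One is the row measurement. The other is built from quaternion multiplication, and occurs exactly when $d-r$ is even and at least four. The classification shows that minimality has an unavoidable statistical cost. For $d\geq16r$, every such measurement needs at least $rd^3/50$ copies to estimate a random rank-$r$ state to a fixed accuracy. In order of magnitude, this is no fewer than are needed for tomography with no rank assumption at all.
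\end{abstract}

\maketitle

\section{Introduction}
Quantum-state tomography (QST) of an arbitrary $d$-dimensional state requires $d^2$ measurement outcomes. Far fewer suffice when the state has small rank $r$. The most useful measurements in that setting are the {\em strictly-complete} ones, for which the data of a rank-$r$ state are incompatible with every other density matrix. The rank assumption is then confirmed by the data, and the state can be found by convex optimization~\cite{Chen13,Carmeli14,BDK15,BDK16}.

If every rank-$r$ state must be identified, about $4r(d-r)$ outcomes are necessary for $r\ll d$~\cite{Heinosaari13,KVW15}. Explicit strictly-complete measurements of this kind are given in Refs.~\cite{Chen13,Kech15,Carmeli16}. The count is roughly halved if one tolerates a failure set of measure zero. Flammia, Silberfarb and Caves~\cite{Flammia05} showed that $2d$ outcomes are necessary and sufficient to identify almost every pure state among pure states. Finkelstein~\cite{Finkelstein04} achieved this with rank-one POVM elements, and a generic choice of $2d$ Hermitian operators also works~\cite{Huang21}. Baldwin, Deutsch and Kalev~\cite{BDK15,BDK16} used the Schur complement to prove that the POVM of Ref.~\cite{Flammia05} is strictly-complete. They extended it to a rank-$r$ strictly-complete POVM with $(2d-r)r+1$ outcomes, which probes the first $r$ rows of the density matrix. Other algebraic schemes for generic states, with more outcomes, appear in Refs.~\cite{Goyeneche15,Zambrano23,Sofi26}.

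These works supply constructions, but they do not describe the range of possibilities. The framework of Ref.~\cite{BDK15} covers only POVMs that probe individual matrix elements, and it leaves general POVMs open. In particular, one would like to know which strictly-complete measurements have the fewest outcomes. The row measurement has an entire hyperplane of failures for pure states, and most of its elements have high rank. Could a better design with the same number of outcomes avoid these defects?

We answer this question for all $d$ and $r$, with no assumption on the form of the POVM. Theorem~1 states that a minimal strictly-complete measurement is equivalent either to the row measurement or to one other, which exists when $d-r$ is even. The second measurement appears to be new. Its data are the components of a product of quaternions, and not individual matrix elements. Both measurements are blind to a subspace of codimension at most $r+1$. The defects of the row measurement are therefore forced by minimality, and they lead to a lower bound of order $rd^3$ on the number of copies.

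The proof begins by showing that, for pure states, the attainable probabilities of a minimal strictly-complete POVM fill an ellipsoid. This gives a quadratic map from complex projective space onto a sphere of the same dimension. Quadratic maps into spheres, their linear fibers and their relation to the Hopf construction were studied by Wood~\cite{Wood68} and Yiu~\cite{Yiu86}. We prove directly what we need about them, and classify the maps that arise here by combining complex analysis with topology.

Section~\ref{sec:general} gives a criterion for strict-completeness of an arbitrary POVM. Section~\ref{sec:examples} presents the two examples and states the classification. We prove it for pure states in Sec.~\ref{sec:pure} and for higher rank in Sec.~\ref{sec:rank}. The statistical consequences are derived in Sec.~\ref{sec:noise}, and Sec.~\ref{sec:conclusions} concludes.

\section{Strict-completeness for general POVMs}\label{sec:general}
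Let $V$ be a $d$-dimensional Hilbert space, let $1\leq r<d$, and put
\begin{equation}
n=d-r .
\end{equation}
We identify a Hermitian operator $G$ with the form $G(v)=\matele{v}{G}{v}$, and write $G|_N$ for the restriction of the form to a subspace $N$. We say that $G$ {\em vanishes on} $N$ if $G|_N=0$. This is weaker than $GN=0$, except when $G\geq0$.

The noiseless information in a POVM depends only on the real span of its elements. We therefore work with {\em systems}, by which we mean real vector spaces $W$ of Hermitian forms that contain a positive definite form. The systems $W$ and $T^\dagger WT$, with $T$ invertible, are called {\em equivalent}. Every system is equivalent to one that contains $\id$. If the latter has a basis $\id,G_1,\ldots,G_{m-1}$ with $\|G_\mu\|\leq1$, then it is the span of the $m$-outcome POVM
\begin{equation}\label{povm}
E_\mu=\frac{\id+G_\mu}{2m}\quad(\mu<m),\qquad E_m=\id-\sum_{\mu<m}E_\mu .
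\end{equation}

\stm{Definition~1.} A matrix $\rho\geq0$ is {\em determined} by $W$ if no other $\sigma\geq0$ satisfies $\tr(G\sigma)=\tr(G\rho)$ for all $G\in W$. Following Ref.~\cite{BDK15}, $W$ is {\em rank-$r$ strictly-complete} if the undetermined rank-$r$ matrices, which form the failure set, have measure zero among the positive semidefinite matrices of rank $r$.
\medskip

This property is invariant under equivalence. Whether $\rho$ is determined depends only on its range: if $\rho'$ has the same range, then $\rho'+\epsilon(\sigma-\rho)\geq0$ for small $\epsilon>0$. We may thus speak of determined subspaces.

A subspace is {\em exposed} if it is the kernel of a positive semidefinite element of $W$. A subspace $N$ is {\em blind} if $W|_N$ is one dimensional. For a POVM this means that all states supported on $N$ give the same probabilities. We also write
\begin{equation}
W_U=\{G\in W: GU=0\},\qquad W_v=W_{\CC v},
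\end{equation}
and regard $W_U$ as a space of forms on $V/U$.

The word {\em generic} means ``outside a proper real algebraic subset.'' The conditions we consider are semialgebraic, and we use two standard facts~\cite{BCR}. First, a semialgebraic condition that holds almost everywhere, or on a dense set, holds generically. Second, if a semialgebraic problem has a solution for each value of a parameter, then a solution can be chosen that depends smoothly on the parameter on a dense open set.

\stm{Lemma~1.} Suppose that $H(U)\in W$ is positive semidefinite, annihilates $U$, and depends smoothly on the $r$-dimensional subspace $U$ near $U_0$. Let $N=\ker H(U_0)$. Then every linear map $U_0\to N^\perp$ agrees on $U_0$ with an operator $G\in W$ that vanishes on $N$.
\pf For any operator $Z$, let $U_t=(\id+tZ)U_0$, and let $G$ be the derivative of $H(U_t)$ at $t=0$. For $w\in N$ the function $\matele{w}{H(U_t)}{w}$ has a minimum at $t=0$, so $G$ vanishes on $N$. Differentiating $H(U_t)(\id+tZ)u=0$ gives $Gu=-H(U_0)Zu$ for $u\in U_0$. The range of $H(U_0)$ is $N^\perp$, and $Z$ is arbitrary.\epf

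The first part of the next proposition is the counterpart of a theorem of Gortler and Thurston on universal rigidity~\cite{GT14}. We include a direct proof.

\stm{Proposition~1.} A system $W$ is rank-$r$ strictly-complete if and only if a generic $r$-dimensional subspace is exposed. In that case, for generic $v$, the space $W_v$ is a system, it is rank-$(r-1)$ strictly-complete if $r\geq2$, and
\begin{equation}\label{dimstep}
\dim W=2d-1+\dim W_v .
\end{equation}
Consequently,
\begin{equation}\label{lower}
\dim W\geq d^2-n^2+1=(2d-r)r+1 .
\end{equation}
\pf Suppose that generic $r$-dimensional subspaces are exposed. For generic $v$, so are generic $r$-dimensional subspaces through $v$. Finitely many of these intersect in $\CC v$, and the sum of their exposing forms exposes $\CC v$. Lemma~1, applied to lines, gives $Wv\supset v^\perp$. As $W$ contains a positive definite form, $Wv=\RR v+v^\perp$. This proves Eq.~\eqref{dimstep}.

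Generic $(r-1)$-dimensional subspaces are exposed for $W_v$. Iterating, we find $\dim W=d^2-n^2+\dim W_U$ for generic $U$, which gives Eq.~\eqref{lower}. It also shows that $W$ and the forms annihilating $U$ together span all Hermitian forms. Hence $W|_U$ consists of all forms on $U$. Now let $\rho$ have range $U$, and let $\sigma\geq0$ have the same data. The form exposing $U$ forces $\sigma$ to be supported on $U$, and so $\sigma=\rho$.

For the converse we show, by induction on $\dim V>r$, that every nonempty open set ${\cal O}$ of determined $r$-dimensional subspaces contains an exposed one. Exposed subspaces are then dense, hence generic.

The data of positive semidefinite matrices form a convex cone in $W^*$, whose interior consists of the data of positive definite matrices. A matrix with range $U\in{\cal O}$ is therefore mapped to the boundary. A supporting hyperplane gives a nonzero $H(U)\geq0$ in $W_U$. Choose $H(U)$ of maximal rank, so that its kernel $N(U)$ lies in the kernel of every other choice. After shrinking ${\cal O}$, we may assume that $H(U)$ is smooth and that $\dim N(U)$ is constant.

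Fix $U_0\in{\cal O}$ and let $N=N(U_0)\neq V$. If $N=U_0$ we are done. Otherwise, apply the induction hypothesis to $W|_N$. It gives $U_1\in{\cal O}$ inside $N$, and $G\in W$, such that $G|_N\geq0$ has kernel $U_1$. Maximality of the rank implies $N(U_1)\subset N$, so $N(U_1)=N$. Since $GU_1\subset N^\perp$, Lemma~1 lets us arrange $GU_1=0$ without changing $G|_N$. For large $t$, the form $G+tH(U_1)$ then exposes $U_1$.\epf

\stm{Definition~2.} A rank-$r$ strictly-complete system is {\em minimal} if its dimension is $(2d-r)r+1$.

\section{Construction of minimal strictly-complete POVMs}\label{sec:examples}
Let $V_1\subset V$ have dimension $n+r_1$, where $0\leq r_1\leq r$, and let $W_1$ be a system on $V_1$. Its {\em extension} to $V$ is
\begin{equation}
W=\{G: G|_{V_1}\in W_1\}.
\end{equation}
In words, we measure the first $r-r_1$ rows of the density matrix in full and apply $W_1$ to the remaining block. We have $\dim W=\dim W_1+d^2-(n+r_1)^2$. For a generic $r$-dimensional $U$ we also have $V/U\cong V_1/(U\cap V_1)$, so $U$ is exposed for $W$ exactly when $U\cap V_1$ is exposed for $W_1$. By Proposition~1, if $r_1\geq1$ then $W$ is minimal for rank $r$ if and only if $W_1$ is minimal for rank $r_1$.

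\subsection{Example 1}
Take $r_1=0$ and $W_1=\RR\id$. The extension measures the first $r$ rows and the trace. It is the POVM of Refs.~\cite{Flammia05,BDK15}, and it is minimal. The $n$-dimensional subspace $V_1$ is blind.

\subsection{Example 2}
Let $n$ be even and take $r_1=1$. Write the vectors of $V_1$ as $v=(x_0,x)$, with $x=(x_1,\ldots,x_n)$. Let $\Omega$ be the $n\times n$ matrix whose nonzero entries are $\Omega_{2j-1,2j}=1$ and $\Omega_{2j,2j-1}=-1$. Define
\begin{equation}\label{AF}
A(v)=|x_0|^2+|x_1|^2,\qquad F(v)=\bar x_0\,x+x_1\,\Omega\bar x .
\end{equation}
The system $W_1$ is spanned by $A$, by $\|x\|^2$, and by the real and imaginary parts of the $n$ components of $F$. In terms of the density matrix, one measures
\begin{align}
&\rho_{0,0}+\rho_{1,1}, && \rho_{1,1}+\cdots+\rho_{n,n},\nonumber\\
&\rho_{2j-1,0}+\rho_{1,2j}, && \rho_{2j,0}-\rho_{1,2j-1},
\end{align}
for $j=1,\ldots,n/2$. Rescaling $x_1$ turns $A+\|x\|^2$ into the identity, and Eq.~\eqref{povm} then gives an explicit POVM.

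The vectors $x$ and $\Omega\bar x$ are orthogonal and have equal norms. Hence
\begin{equation}\label{hopf}
\|F(v)\|^2=A(v)\|x\|^2 ,
\end{equation}
which is the multiplicativity of the quaternion norm. For each $u\in\CC^n$, the system contains the form
\begin{align}\label{Hu}
G_u(v)&=\|x\|^2-2\,{\rm Re}\ip{u}{F(v)}+\|u\|^2A(v)\nonumber\\
&=\|x-x_0u+x_1\Omega\bar u\|^2 .
\end{align}
By Eq.~\eqref{hopf}, $A(v)G_u(v)=\|F(v)-A(v)u\|^2$. Thus every $v$ outside
\begin{equation}
N=\ker A=\{x_0=x_1=0\}
\end{equation}
lies in the kernel of $G_u$ for $u=F(v)/A(v)$, and this kernel is blind.

A vector in $\ker G_u$ is specified by $(x_0,x_1)$, subject to the single equation $x_1(1+\bar u_2)=x_0u_1$. The kernel is therefore a line, unless $(u_1,u_2)=(0,-1)$, when it is a plane. For $u=F(v)/A(v)$, the latter happens exactly when $x_0+x_2=0$. Generic lines are thus exposed. Since $\dim W_1\leq2n+2$, the system $W_1$ and its extensions are minimal. The pure states that $W_1$ fails to determine are those in $N\cup\{x_0+x_2=0\}$.

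For $n=2$, put $y=x_0+x_2$. Then $F_1=x_1\bar y$, $F_2+A=\bar x_0y$, and $\|x\|^2-A=|y|^2-2\,{\rm Re}(\bar x_0y)$. These forms span a full row, so Example~2 is equivalent to Example~1 in that case.

For $n\geq4$ we record three properties of $W_1$.

(P1) Each $G_u$ has rank at least $n-1\geq3$. The only further ray in the closure of the rays $\RR_+G_u$ is $\RR_+A$, and $A$ has rank two.

(P2) The subspace $N$ is blind, and it contains every blind subspace of dimension at least three. Indeed, a blind subspace through a vector outside $N$ lies in some $\ker G_u$.

(P3) The elements of $W_1$ that vanish on $N$ are the forms $aA+{\rm Re}\ip{u}{F}$, a space of dimension $2n+1$. Such a form annihilates $N$ only if $u$ and $\Omega\bar u$ are both multiples of the first basis vector, that is, only if $u=0$.

\subsection{The classification}
\stm{Theorem~1.} Let $1\leq r<d$. Every minimal rank-$r$ strictly-complete system is equivalent to Example~1 or to Example~2. There are exactly two equivalence classes if $d-r$ is even and at least four, and exactly one otherwise.
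\medskip

We first check that the examples differ when $n\geq4$. Let $K=W^\perp$ be the space of Hermitian matrices with zero data. Call the span of their ranges the {\em support} of $K$. It is the smallest subspace $V_1$ such that $W$ contains every form vanishing on $V_1$, so its dimension is an invariant. We call $W$ {\em reduced} if the support is all of $V$.

In Example~1 the support has dimension $n$. A system that is not reduced contains a positive semidefinite form of rank one. In the system $W_1$ of Example~2, such a form would vanish on the blind subspace $N$. It would then annihilate $N$, and by (P3) it would be a multiple of $A$, which is impossible. The support in Example~2 therefore has dimension $n+1$.

The next two sections show that there are no other examples. If $n=1$, a minimal system contains all Hermitian forms and is Example~1. We assume from now on that $n\geq2$.

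\section{Minimal rank-1 strictly-complete POVMs}\label{sec:pure}
In this section $r=1$, $d=n+1$, and $W$ is minimal, so $\dim W=2d$. We choose the inner product so that $\id\in W$.

\subsection{The pure states are mapped onto a sphere}
\stm{Lemma~2.} There is a symmetric bilinear form $G\cdot G'$ on $W$, of signature $(1,2d-1)$ and with $\id\cdot\id=1$, that has the following properties. The polynomial $G\cdot G$ divides $\det G$. The element $H(v)\in W$ defined by
\begin{equation}\label{Hv}
H(v)\cdot G=\matele{v}{G}{v}\quad\text{for all }G\in W
\end{equation}
satisfies $H(v)\cdot H(v)=0$ for all $v$.
\pf By Proposition~1, for generic $v$ the space $W_v$ is spanned by one form $H_v\geq0$ with kernel $\CC v$. Choose a homogeneous real polynomial $P$ of positive degree, not identically zero on rank-one matrices, such that this holds whenever $P(\ket{v}\bra{v})\neq0$. When normalized to unit trace, $H_v$ is continuous on this set. Fix a vector $v_0$ in it.

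The differential of $\det$ at $H_v$ is a nonzero multiple of $G\mapsto\matele{v}{G}{v}$. Hence exactly one irreducible real factor $f$ of $\det|_W$ vanishes at $H_{v_0}$, and it is a simple factor. For $v$ near $v_0$ we have $f(H_v)=0$, and the differential of $f$ at $H_v$ is a nonzero multiple of the same functional. We normalize $f(\id)=1$.

Let ${\rm adj}$ denote the adjugate matrix. The polynomial $P({\rm adj}\,G)$ is nonzero at $H_{v_0}$, so it is coprime to $f$. For generic $G\in W$, the polynomials $f(G-t\id)$ and $P({\rm adj}(G-t\id))$ therefore have no common root $t$.

Let $t$ be a root of the first. It is an eigenvalue of $G$, hence real. The adjugate of $G-t\id$ is nonzero, so the eigenvalue is simple. Its eigenvector $v$ satisfies $P(\ket{v}\bra{v})\neq0$. Thus $G-t\id\in W_v$ is semidefinite, and $t$ is the largest or the smallest eigenvalue of $G$. It follows that $\deg f\leq2$.

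The functionals $G\mapsto\matele{v}{G}{v}$ with $v$ near $v_0$ span $W^*$, so the differentials of $f$ span $W^*$. Hence $f$ is a nondegenerate quadratic form, and we define the product by $G\cdot G=f(G)$. Since $f(G-t\id)$ has only real roots, the product is negative definite on the orthogonal complement of $\id$. Finally, $H(v)$ is a multiple of $H_v$ for $v$ near $v_0$. The polynomial $f(H(v))$ vanishes there, and therefore everywhere.\epf

The set ${\cal S}=\{G\in W: G\cdot G=0,\ G\cdot\id=1\}$ is a sphere of dimension $2n$. Lemma~2 gives a map
\begin{equation}
\Phi:\mathbb{P}(V)\to{\cal S},\qquad \Phi(v)=H(v)/\|v\|^2 .
\end{equation}
For $G,G'\in{\cal S}$ we have $G\cdot G'\geq0$, with equality only if $G=G'$. By Eq.~\eqref{Hv}, each $G\in{\cal S}$ is positive semidefinite, and a nonzero $v$ lies in its kernel exactly when $\Phi(v)=G$. This kernel is nonzero because $G\cdot G$ divides $\det G$.

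Thus $\Phi$ is onto, and its fibers are the linear subspaces
\begin{equation}
N_v=\ker H(v).
\end{equation}
Each fiber is blind. As $\Phi(v)$ encodes the data of $v$ linearly, the attainable probabilities fill an ellipsoid.

\stm{Lemma~3.} Let $u,v\neq0$. Then $\matele{u}{G}{v}=0$ for all $G\in W$ if and only if $u\in N_v\cap v^\perp$.
\pf On $N_v$ every $G$ is a multiple of the identity, which proves one direction. Conversely, the condition gives $u\perp v$ and $H(v+u)=H(v)+H(u)$. All three terms are null, so $H(u)\cdot H(v)=0$ and $u\in N_v$.\epf

\subsection{The failure set is a union of subspaces}
Put $O_v=N_v\cap v^\perp$. Let $D$ be the set of $v$ for which the vectors $Gv$, $G\in W$, do not span $V$ over $\CC$. It is a complex algebraic cone. By Lemma~3, its nonzero elements are the vectors with $\dim N_v\geq2$. In particular $D\neq V$.

\stm{Lemma~4.} Every nonzero irreducible component $Y$ of $D$ is a linear subspace, and one of the following holds.

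(a) $Y$ is a fiber.

(b) $Y$ carries an antilinear map $J$ with $J^2=-1$ such that $Jv\in N_v$ for all nonzero $v\in Y$, and $N_v={\rm span}(v,Jv)$ for generic $v\in Y$. In particular, $\dim Y$ is even.
\pf Let $Y^\circ$ consist of the nonzero smooth points of $Y$ that lie on no other component, and at which $\dim O_v$ takes its least value $k\geq1$. For $v\in Y^\circ$, the fiber $N_v$ is an irreducible subset of $D$ through $v$, so $N_v\subset Y$.

The space $O_v$ is defined by the equations $\matele{v}{G}{u}=0$. Locally on $Y^\circ$ it therefore has a basis $u_1(v),\ldots,u_k(v)$ that depends antiholomorphically on $v$. We use polarization: a function that is holomorphic in $v$, antiholomorphic in $w$, and zero for $v=w$, is zero for all nearby $v$ and $w$.

If a holomorphic polynomial $p$ vanishes on $Y$, then $p(v+tu_i(w))$ vanishes for $v=w$, and hence identically. So the linear subspace
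\begin{equation}
Y'=\{u: Y+\CC u\subset Y\}\subset Y
\end{equation}
contains $O_w$ for every $w\in Y^\circ$. Take $w'\in N_w$ close to $w$ but not parallel to it. Then $O_w$ and $O_{w'}$ are distinct hyperplanes of $N_w$, so $N_w\subset Y'$. Thus $Y^\circ\subset Y'$, and $Y=Y'$ is linear.

Because fibers are blind, the identity
\begin{equation}
\matele{u_i(v)}{G}{u_j(w)}\ip{w}{v}=\ip{u_i(v)}{u_j(w)}\matele{w}{G}{v}
\end{equation}
holds for $v=w$. By polarization it holds for all nearby $v,w\in Y^\circ$. For $u\in O_v$ and $u'\in O_w$ we obtain
\begin{equation}\label{polar}
\matele{u}{G}{u'}=\lambda\matele{w}{G}{v},\qquad\lambda=\frac{\ip{u}{u'}}{\ip{w}{v}},
\end{equation}
for all $G\in W$.

If $k\geq2$, we can choose $u$ and $u'$ nonzero and orthogonal. By Eq.~\eqref{polar} and Lemma~3 they lie in the same fiber, so $N_v=N_w$. One fiber then contains an open subset of $Y$, which gives (a).

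Suppose that $k=1$. By Cramer's rule, $O_v$ is generically spanned by a vector $J(v)\in Y$ whose components are homogeneous polynomials in $\bar v$ with no common factor. Let $e$ be their degree. On a generic fiber, $J$ sends each line to its orthogonal complement. The closure of the image of $J$ therefore contains these fibers, so $J$ is dominant and $e\geq1$.

Equation~\eqref{polar}, together with $\matele{u}{G}{v}=\matele{w}{G}{u'}=0$, gives
\begin{equation}
\matele{u-\bar s\bar\lambda w}{G}{v+su'}=0
\end{equation}
for all $s\in\CC$. So on the projective line through $v$ and $u'=J(w)$, the map $J$ has degree at most one. Since $J$ is dominant, these lines include an open set of lines in $\mathbb{P}(Y)$. One of them avoids the common zeros of the components of $J$, which have codimension at least two. On that line the degree is $e$. Hence $e=1$, and $J$ is antilinear and invertible.

By continuity, $\matele{Jv}{G}{v}=0$ for all $v\in Y$, so $Jv\in O_v$. For generic $v$ we have $J^2v\in O_{Jv}=\CC v$, so $J^2$ is a scalar. It is real because it commutes with $J$. If it were positive, $J$ would have an eigenvector, contradicting $Jv\perp v$. Rescaling $J$ gives (b).\epf

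\subsection{A large fiber and the normal form}
\stm{Lemma~5.} Some fiber has codimension at most two in $V$.
\pf Suppose not. Then $n\geq3$, and every component of $D$ of codimension one or two is of kind (b). Let
\begin{equation}
{\cal X}=\mathbb{P}(V)\setminus\mathbb{P}(D),\qquad\Delta=\Phi(\mathbb{P}(D)).
\end{equation}
The map $\Phi$ is closed, and $D$ is a union of fibers. So $\Phi$ restricts to a homeomorphism from ${\cal X}$ onto ${\cal S}\setminus\Delta$.

A component of kind (a) is mapped to a point. On a component $Y$ of kind (b), $\Phi$ factors through the quaternionic projective space of planes ${\rm span}(v,Jv)$. This is a closed manifold of real dimension $2\dim Y-4\leq2n-4$. Hence $\Delta$ is a compact semialgebraic set of codimension at least four in ${\cal S}$. By general position, removing a closed semialgebraic set of codimension $c$ does not change $\pi_j$ for $j\leq c-2$. Therefore
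\begin{equation}\label{homotopy}
\pi_1({\cal X})=\pi_2({\cal X})=0 .
\end{equation}

If $D$ contained no hyperplane, a generic projective line would lie in ${\cal X}$. Such a line is not contractible in $\mathbb{P}(V)$, contradicting Eq.~\eqref{homotopy}. If $D$ contained two hyperplanes $\ell_1=0$ and $\ell_2=0$, then $\ell_1/\ell_2$ would have winding number one along a small loop in ${\cal X}$ around the first. This also contradicts Eq.~\eqref{homotopy}. So $D$ contains exactly one hyperplane $\Pi$.

As $\Pi$ is of kind (b), $n$ is even, and so $n\geq4$. A component of codimension two would have odd dimension, so there is none. Thus ${\cal X}$ is $\CC^n$ with finitely many affine subspaces of real codimension at least six removed, and $H_3({\cal X};\mathbb{Z}_2)=0$. Alexander duality~\cite{Hatcher} gives $H_3({\cal S}\setminus\Delta;\mathbb{Z}_2)\cong H^{2n-4}(\Delta;\mathbb{Z}_2)$. It follows that $H_{2n-4}(\Delta;\mathbb{Z}_2)=0$.

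On the other hand, the quaternionic projective space of $\Pi$ is a closed $(2n-4)$-manifold that maps to $\Delta$. Its generic points are entire fibers, and the other components have images of smaller dimension. The map is therefore a homeomorphism over a nonempty open subset of $\Delta$. The image of its fundamental class is nonzero in the local homology at a point of that subset, and hence in $H_{2n-4}(\Delta;\mathbb{Z}_2)$. This is a contradiction.\epf

\stm{Proposition~2.} Theorem~1 holds for $r=1$.
\pf By Lemma~5 there is $A\in{\cal S}$ of rank at most two. Pick a generic vector $e$, so that $A(e)>0$ and $H(e)$ has kernel $\CC e$. By completing the square, we can choose coordinates $v=(x_0,x)$ in which $H(e)$ is the form $\|x\|^2$ and
\begin{equation}
A(v)=|x_0|^2+\alpha(x),
\end{equation}
where $\alpha\geq0$ has rank at most one.

The orthogonal complement of $A$ and $H(e)$ in $W$ is negative definite and has dimension $2n$. Collect a suitably scaled orthogonal basis of it into a map $F:V\to\RR^{2n}$. The relation $H(v)\cdot H(v)=0$ then reads
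\begin{equation}\label{normid}
\|F(v)\|^2=A(v)\|x\|^2 .
\end{equation}
In particular $F$ vanishes when $x=0$. So $F(v)=L(\bar x_0x)+\beta(x)$, where $L$ is real linear and the components of $\beta$ are Hermitian forms in $x$.

The terms of second order in $x_0$ in Eq.~\eqref{normid} show that $L$ is an isometry. We use it to identify $\RR^{2n}$ with $\CC^n$. The remaining terms then give
\begin{equation}\label{beta}
F=\bar x_0x+\beta,\qquad\ip{x}{\beta}=0,\qquad\|\beta\|^2=\alpha\|x\|^2 .
\end{equation}
If $\alpha=0$, then $\beta=0$ and $W$ is Example~1.

Otherwise, a unitary change of $x$ and a rescaling of $x_0$, $A$ and $F$ make $\alpha=|x_1|^2$. Since $\beta$ vanishes when $x_1=0$, we can write
\begin{equation}
\beta(x)=x_1\Omega\bar x+\bar x_1Qx ,
\end{equation}
with matrices $\Omega$ and $Q$, where the first column of $Q$ is zero. The second relation in Eq.~\eqref{beta} becomes the polynomial identity
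\begin{equation}
x_1\,\bar x^T\Omega\bar x+\bar x_1\,\bar x^TQx=0 .
\end{equation}
The monomials that do not contain $x_1$ give $Q=0$, and the others give $\Omega^T=-\Omega$. By the third relation in Eq.~\eqref{beta}, $\Omega$ is unitary.

So $x\mapsto\Omega\bar x$ is antiunitary with square $-1$. Hence $n$ is even, and the first basis vector extends to an orthonormal basis of pairs $(y,-\Omega\bar y)$. In that basis $A$ and $F$ are given by Eq.~\eqref{AF}, and $W$ is Example~2.\epf

We will use the following special case twice.

\stm{Corollary~1.} A minimal rank-1 system on a space of even dimension, or of dimension three, has a blind hyperplane.

\section{Minimal rank-$r$ strictly-complete POVMs}\label{sec:rank}
Let $W$ be minimal for rank $r$, so that $K=W^\perp$ has dimension $n^2-1$. The support $V_1$ of $K$ has dimension at least $n$, and $W$ is the extension of $W|_{V_1}$.

If $\dim V_1=n$, then $W|_{V_1}$ is one dimensional and $W$ is equivalent to Example~1. Otherwise $W|_{V_1}$ is a reduced minimal system for rank $\dim V_1-n$. If this rank is one, Proposition~2 identifies $W$ with Example~2. To prove Theorem~1, it remains to rule out reduced minimal systems with $r\geq2$.

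\stm{Lemma~6.} If $W$ is reduced and minimal for rank $r\geq2$, then for generic $v$ the system $W_v$ is reduced and minimal for rank $r-1$.
\pf Minimality follows from Eq.~\eqref{dimstep}. Identify $V/\CC v$ with $v^\perp$. The orthogonal complement of $W_v$ is then the compression of $K$ to $v^\perp$. If $W_v$ is not reduced, there is a vector $\phi\neq0$ with $K\phi\subset\CC v$. Suppose that this happens for an open set of $v$.

For $\phi\in V$, consider the map $T_\phi:X\mapsto X\phi$ on the complex span $K_\CC$ of $K$. It is nonzero for $\phi\neq0$, because $W$ is reduced. The vectors $\phi$ for which $T_\phi$ has rank at most one form a complex algebraic cone $Z$. Taking the range of $T_\phi$ defines a morphism $\mathbb{P}(Z)\to\mathbb{P}(V)$ whose image has an interior point. By dimension, $Z=V$.

In a linear space of maps of rank at most one, the nonzero maps share their range or share their kernel. Here the ranges vary. A hyperplane of $K_\CC$ therefore annihilates every $\phi$, which gives $\dim K\leq1$. This contradicts $n^2-1\geq3$.\epf

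By Lemma~6 it suffices to treat $r=2$.

\stm{Proposition~3.} There is no reduced minimal system for rank two.
\pf Suppose that $W$ is one, so $d=n+2$ and $\dim W=4n+5$. By Lemma~6 and Proposition~2, $n\geq4$ is even, and $W_v$ is equivalent to Example~2 for generic $v$. Let $A_v\in W_v$ be its distinguished form of rank two. Let $L_v\subset V$ be the kernel of $A_v$, an $n$-dimensional subspace containing $v$.

{\em Step 1: a polynomial family of exposing forms.} For generic $(v,w)$, the elements of $W$ that annihilate both vectors form a line. By Cramer's rule, this line is spanned by a $W$-valued polynomial $H(v,w)$ in the real coordinates of $v$ and $w$. Choose its components with no common factor. This fixes $H$ up to a constant, so $H(w,v)=\pm H(v,w)$.

The common complex zeros of the components have codimension at least two. For generic $v$, the components of $H(v,\cdot)$ therefore still have no common factor. Lemma~2, applied to $W_v$, gives another polynomial in $w$ that spans the same line. Its components are Hermitian forms that span $W_v$. They have no common factor either, since $W_v$ has dimension greater than one and contains an irreducible quadratic form. The two polynomials thus differ by a nonzero factor that depends only on $v$.

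It follows that $H(v,w)$ is a Hermitian form in $w$, and by symmetry also in $v$. It is generically semidefinite. Its sign depends only on $v$, and also only on $w$, so the sign is constant. We may assume that $H(v,w)\geq0$ everywhere. The span of these forms exposes generic planes, so by Proposition~1 it is all of $W$.

Now consider
\begin{equation}
R(v,w,z)=\matele{z}{H(v,w)}{z}.
\end{equation}
This is a positive semidefinite Hermitian form in each argument. It vanishes when $z\in{\rm span}(v,w)$, and by continuity on every linearly dependent triple. A positive semidefinite form is unchanged when one of its zeros is added to its argument. So $R$ is unchanged when a multiple of one argument is added to another. Hence $R$ is symmetric, and whether it vanishes on an independent triple depends only on the span of the triple.

We call $v$ {\em regular} if it lies outside a fixed proper real algebraic set that contains all the exceptions above. For regular $v$ and $w\in L_v\setminus\CC v$, property (P1) shows that $H(v,w)$ is a positive multiple of $A_v$.

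{\em Step 2: a blind subspace of codimension three.} Fix a regular $v$ and put $L=L_v$. By (P3), the forms in $W_v$ that vanish on $L$ make up a space of dimension $2n+1$.

Fix $w\in L\setminus\CC v$. For $z\in V$, let $G$ be the derivative of $H(v+tz,w)$ at $t=0$. As in Lemma~1, $G$ vanishes on $L$, and $Gv=-H(v,w)z$. These vectors fill the range of $A_v$, which has real dimension four. Hence the forms in $W$ that vanish on $L$ span at least $2n+5$ dimensions, and $\dim W|_L\leq2n$.

A generic vector of $L$ is regular, because $v\in L$ is. The line it spans is exposed for $W$, and therefore for $W|_L$. So $W|_L$ is a minimal rank-1 system in the even dimension $n$. By Corollary~1 there is a subspace $N\subset L$, of dimension $n-1$, that is blind for $W$.

{\em Step 3: a hyperplane on which $R$ vanishes.} Let $z\notin N$ be regular. The image of $N$ in $V/\CC z$ is blind for $W_z$ and has dimension $n-1\geq3$. By (P2),
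\begin{equation}\label{Lz}
L_z=N+\CC z .
\end{equation}
Consider $W_N$, a space of forms on the three-dimensional space $V/N$. By Eq.~\eqref{Lz} and (P3), its elements that annihilate $z$ are the multiples of $A_z$, and $A_z$ exposes the image of $z$. By Proposition~1, $W_N$ is a minimal rank-1 system. Corollary~1 gives a hyperplane $V_0\supset N$ of $V$ such that $V_0/N$ is blind for $W_N$.

Let $w\in N$. By Eq.~\eqref{Lz}, $H(z,w)\in W_N$ for generic $z$, and hence for all $z$. If $z\in V_0\setminus N$, this form annihilates a nonzero vector of the blind subspace $V_0/N$, so it vanishes on $V_0$. By continuity, $R(z,w,z')=0$ for all $z,z'\in V_0$. Since $N$ has codimension two in $V_0$, it meets every three-dimensional subspace of $V_0$ nontrivially. Thus $R$ vanishes on every triple from $V_0$.

{\em Step 4: a full row is measured.} Fix a regular $e\notin V_0$. For $y,w,z\in V_0$, the vector $y$ is a zero of the positive semidefinite form $R(\cdot,w,z)$. Therefore
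\begin{equation}
H(e+y,w)|_{V_0}=H(e,w)|_{V_0}.
\end{equation}
A generic plane has a basis of the form $(e+y,w)$, so the forms $H(e+y,w)$ span $W$. It follows that $\dim W|_{V_0}\leq\dim W_e=2n+2$.

The forms in $W$ that vanish on $V_0$ thus span at least $2n+3=2d-1$ dimensions. This is the dimension of the space of all forms that vanish on $V_0$. So $K$ is supported in $V_0$, and $W$ is not reduced.\epf

This completes the proof of Theorem~1.

\section{Tomography in the presence of noise}\label{sec:noise}
Theorem~1 turns features of the two examples into properties of every minimal measurement.

\stm{Corollary~2.} Let $d-r\geq2$, and let the span of a POVM be minimal for rank $r$. Then the POVM has a blind subspace $N$ of dimension at least $\max(2,d-r-1)$. Its failure set contains every rank-$r$ state whose range meets a certain $(d-r)$-dimensional subspace nontrivially. Its elements cannot all have rank one.
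\pf The blind subspaces were found in Sec.~\ref{sec:examples}. A state is undetermined whenever its range contains a nonzero vector of a blind subspace of dimension at least two. Every vector of $V_1$ in Example~1 lies in such a subspace, and so does every vector of $\{x_0+x_2=0\}\subset V_1$ in Example~2. Finally, rank-one elements must vanish on $N$, so they cannot sum to $\id$.\epf

For example, Finkelstein's rank-one POVM with $2d$ outcomes~\cite{Finkelstein04} is not strictly-complete for $d\geq3$. Also, four orthonormal bases span at most $4d-3$ dimensions, which is exactly the minimum for $r=2$. Although parameter counting allows it, four bases are therefore never rank-2 strictly-complete for $d\geq4$.

The blind subspace also limits what can be learned about typical states from finitely many copies. We use an information-theoretic argument of the kind employed in Refs.~\cite{FGLE12,Haah17}. Let $\rho=\Psi\Psi^\dagger$, where $\Psi$ is uniformly distributed among the complex $d\times r$ matrices of unit Frobenius norm. For $r=1$ this is a Haar-random pure state.

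\stm{Theorem~2.} Let $d\geq16r$, and let the span of a POVM be minimal for rank $r$. Suppose that an estimate $\hat\rho$, computed from the outcomes on $M$ copies, satisfies $\frac12\|\hat\rho-\rho\|_1\leq1/32$ with probability at least $1/2$ over the state and the outcomes. Then
\begin{equation}
M\geq rd^3/50 .
\end{equation}
\pf Let $N$ be a blind subspace of codimension $k\leq r+1\leq2r$. With respect to $N^\perp\oplus N$, write
\begin{equation}
E_\mu=\begin{pmatrix}A_\mu&B_\mu^\dagger\\B_\mu&c_\mu\id\end{pmatrix},\qquad
\Psi=\begin{pmatrix}\Psi_1\\\Psi_2\end{pmatrix}.
\end{equation}
Positivity of $E_\mu$ gives $B_\mu^\dagger B_\mu\leq c_\mu A_\mu$. Put $t=\|\Psi_2\|^2$, $a_\mu=\tr(\Psi_1^\dagger A_\mu\Psi_1)$ and $q_\mu=a_\mu+c_\mu t$. The outcome probabilities are
\begin{equation}
p_\mu=q_\mu+2\,{\rm Re}\,\tr(\Psi_2^\dagger B_\mu\Psi_1).
\end{equation}
Given $\Psi_1$, the block $\Psi_2$ is uniform on a sphere in $\CC^{r(d-k)}$. So $p_\mu$ has conditional mean $q_\mu$ and conditional variance
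\begin{equation}
\frac{2t\|B_\mu\Psi_1\|^2}{r(d-k)}\leq\frac{2q_\mu a_\mu}{r(d-k)} .
\end{equation}

Let ${\sf P}$ be the joint law of the state and the $M$ outcomes. Let ${\sf Q}$ be the law obtained by drawing the outcomes from $q$ instead of $p$. Relative entropy is additive over copies and is bounded by the $\chi^2$ divergence. Since $\sum_\mu a_\mu=\|\Psi_1\|^2$ has mean $k/d$,
\begin{equation}\label{KL}
D({\sf P}\|{\sf Q})\leq\frac{2kM}{rd(d-k)}\leq\frac{32M}{7d^2}.
\end{equation}

Let ${\cal E}$ be the event that the estimate succeeds and $t\geq1/2$. By Markov's inequality, ${\sf P}({\cal E})\geq1/2-2k/d\geq1/4$.

On ${\cal E}$, the $r$ leading eigenvectors of $\hat\rho$ carry at least $31/32$ of the weight of $\hat\rho$, and hence at least $15/16$ of the weight of $\rho$. Choose a subspace of $N$, of dimension $d-k-r$, that is orthogonal to these eigenvectors. On ${\cal E}$ it carries at most a fraction $1/8$ of $\|\Psi_2\|^2$.

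Under ${\sf Q}$, the estimate is independent of $\Psi_2$ given $\Psi_1$. This fraction then has the beta distribution with parameters $a=r(d-k-r)$ and $b=r^2\leq a$. That is the law of the $a$th smallest of $a+b-1$ independent uniform variables, so a union bound gives
\begin{equation}
{\sf Q}({\cal E})\leq2^{a+b}8^{-a}\leq2^{-a}.
\end{equation}
We have $a\geq13rd/16\geq13$. By the data-processing inequality,
\begin{equation}
D({\sf P}\|{\sf Q})\geq\Bigl(\frac a4-1\Bigr)\ln2\geq\frac{9\ln2}{64}\,rd .
\end{equation}
Comparison with Eq.~\eqref{KL} proves the theorem.\epf

By contrast, $O(r^2d)$ copies suffice for fixed accuracy with suitable single-copy measurements~\cite{KRT17,GKKT20}. In particular, $O(d^3)$ copies suffice for an arbitrary state. A minimal strictly-complete POVM thus loses the whole statistical advantage of the rank assumption, even on typical states.

The classification is special to the minimum. To see this, take $r=1$ and split $V=\CC^a\oplus\CC^b$, with vectors $(y,z)$. Measure Example~1 on the first summand, the form $\|z\|^2$, and the real and imaginary parts of $b$ generic forms $y^\dagger T_jz$. This system has dimension $2d+1$.

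It is strictly-complete. For a generic pure state, the data fix the first block to be $yy^\dagger$. Positivity then forces the off-diagonal block to be $z'y^\dagger$, and the $b$ complex equations give $z'=z$. The remaining Schur complement is positive semidefinite and traceless, so it is zero. The span of the $T_j$ depends on $b^2(a-1)$ complex parameters, whereas equivalences depend on only $d^2$. For large $d$, one additional outcome therefore allows infinitely many inequivalent strictly-complete measurements.

\section{Summary and Conclusions}\label{sec:conclusions}
We have classified the rank-$r$ strictly-complete POVMs with the least possible number of outcomes, $(2d-r)r+1$. Up to equivalence, each measures $r-1$ full rows of the density matrix and applies a minimal pure-state measurement to the remaining block. That measurement comes from the multiplication of either complex numbers or quaternions. The first case is the element-probing POVM of Refs.~\cite{Flammia05,BDK15}, which is the only solution when $d-r$ is odd. The second case shows that probing matrix elements is not the only way to reach the minimum.

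The result separates the two notions of completeness. For pure states, $2d$ generic outcomes give completeness~\cite{Huang21}, while strict-completeness leaves at most two choices. Both choices are blind to almost all dimensions of the Hilbert space, and so they need at least of order $rd^3$ copies. An efficient strictly-complete scheme must use more than the minimal number of outcomes.

Two questions remain open here. We have not determined how quickly the required number of copies can fall as outcomes are added. We also have not found the least number of rank-one elements in a rank-1 strictly-complete POVM. For $d\geq3$, Corollary~2 gives the lower bound $2d+1$. The upper bound $3d-2$ follows by spanning each $2\times2$ block that contains $\rho_{0,0}$ with rank-one elements, as in Ref.~\cite{Flammia05}.

\end{document}
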